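\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{asm}[thm]{Assumption}

\newcommand\ps{\mathsf{PS}}
\newcommand\pws{\mathsf{PWS}}
\newcommand\mdl{\mathsf{MDL}}
\newcommand\X{\mathcal X}
\newcommand\Cx{\mathcal C}
\newcommand\A{\mathcal A}
\newcommand\eps{\varepsilon}
\newcommand\one{\mathbf 1}
\newcommand\E{\mathbb E}
\newcommand\Li{\operatorname{Li}_2}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\block[1]{\par\smallskip\noindent\textit{#1}\ }

\title{\sffamily\bfseries Sharp Bounds for Probability Smoothing\\ at Every Multiplicative Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

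\begin{document}
\maketitle

\begin{quote}\small
\textbf{Abstract.}
We study the code length of Probability Smoothing on sequences of length $T$ over $N$ letters, with respect to a Piecewise Stationary Source of total variation $V$.
We bound its redundancy by $\sqrt{\kappa_N(N-1)T(V+2)}$, where $\kappa_2=\pi^2/6$ and $\kappa_N=e$ for $N\ge3$.
This removes the logarithm from the previous bounds, and the constant is optimal for Probability Smoothing at every alphabet size.
More generally, for every $K\ge1$ suitable parameters keep the code length below $K$ times that of the source plus $O\bigl(K(NT(V+1)^K)^{1/(K+1)}\bigr)$.
No model achieves an additive term of smaller order.
For $K>1$ we determine its exact leading constant, both for Probability Smoothing and for the best possible model.
\end{quote}

\section{Introduction}

\paragraph{Background.}
A statistical data compressor processes its input one letter at a time.
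A model supplies a distribution $p$ for the coming letter, and a coder spends about $\log(1/p(x))$ on the letter $x$ that arrives.
Large models are assembled from many elementary ones, which have to be cheap and have to follow changing statistics.
The PAQ compressors use Probability Smoothing (PS) for this purpose.
PS moves its prediction a fixed fraction $1-\alpha$ towards the latest letter and reserves a share $\eps$ for the other letters.

The usual yardstick for such a model is a Piecewise Stationary Source (PWS), chosen with hindsight.
We measure a PWS by its variation $V$, the summed $L_1$ distance between its consecutive distributions, and ask for guarantees
\begin{equation}\label{eq:form}
 \ell_\ps(x_{1:T})\le K\cdot\ell_\pws(x_{1:T})+R
\end{equation}
on every sequence $x_{1:T}$ over $N$ letters. Here $\ell$ denotes code length.
For $K=1$ the additive term $R$ is the redundancy.
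A factor $K>1$ is of interest for highly compressible data, where the redundancy may be far larger than $\ell_\pws$ itself.

\paragraph{Previous Work.}
Earlier results fall into two groups, according to whether they count the segments of a PWS or measure its variation.

Against $S$ segments, mixtures over partitions have redundancy $O(S\log T)$, or a logarithmic factor more when run in logarithmic time per step \cite{ptw,willems}.
For binary PS with $\eps=0$, Mattern \cite{m15} proved redundancy $O(S\sqrt T)$. In his bound the price of a segment contains the term $\pi^2/(6\log\frac1\alpha)$.
The related Soft-Bayes rule was analyzed in \cite{softbayes}.

The share factor was proposed in \cite{m11}. The main theorem of Mattern \cite{m17}, which we improve here, states that
\begin{equation}\label{eq:old}
 \ell_\ps\le\ell_\pws+\left[\frac{\log\frac1{1-\eps}}{\log\frac1\alpha}+N\log\frac1\alpha+(N+1)\log\frac1{1-\eps}\right]T
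 +\frac{\log\frac N\eps}{\log\frac1\alpha}\,\Cx_\pws+ND(u\parallel p),
\end{equation}
where $\Cx_\pws=1+V$, $u$ is uniform and $p$ is the initial prediction.
After tuning this is $O(\sqrt{NT\Cx_\pws\log(NT)})$.
The strongest general result that we know of is due to Zhang, Wang, Zhao and Jamieson \cite{udp}.
In the wider setting of portfolio selection they obtain redundancy $O(N\log T+\sqrt{NTV\log T})$ without knowledge of $V$.
They also prove the lower bound $\Omega(\min\{T,\sqrt{NTV}\})$, by a construction with rare letters that lies within our setting.
The faster rate $T^{1/3}V^{2/3}$ for exp-concave losses \cite{baby} requires bounded gradients and is not available here.

Bounds with a multiplicative factor are classical in the tracking of linear predictors \cite{hw}.
For PS, the conclusion of \cite{m17} proposes to look for a bound \eqref{eq:form} with $R$ independent of $T$. We know of no earlier answer.

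\paragraph{Our Contribution.}
We give a new code length analysis of PS that goes beyond these results in three respects.

First, it replaces $\log\frac N\eps$ in \eqref{eq:old} by a constant and yields redundancy $\sqrt{\kappa_N(N-1)T(V+2)}$, where
\[
 \kappa_2:=\pi^2/6\qquad\text{and}\qquad\kappa_N:=e\quad\text{for }N\ge3.
\]
For $1\le V\le T/N$ this closes the logarithmic gap of \cite{udp} for sequential prediction, with a model that takes time $O(N)$ per step.
For each $N$ we prove that no choice of PS parameters gives a smaller constant.

Second, it covers every factor $K\ge1$.
The best additive term of any model has order $K(NTV^K)^{1/(K+1)}$, and PS attains it up to a universal constant (Theorem~\ref{thm:order} gives the range of parameters).
Hence the bound proposed in \cite{m17} cannot hold with an additive term that depends only on $N$, $K$ and $\Cx_\pws$, for PS or for any other model.

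Third, for every $K>1$ and every $N$ we find the exact leading constant of the additive term, both for PS and for the best model.

Sections~\ref{sec:notation} and~\ref{sec:models} fix the notation and the models.
Section~\ref{sec:analysis} proves the main result, Section~\ref{sec:tight} shows that it is tight, and Section~\ref{sec:conclusion} concludes.
Two longer arguments are given in the appendix. The proofs use none of the results quoted above.

\section{Notation}\label{sec:notation}

\paragraph{Sequence and Distribution.}
The alphabet is $\X:=\{1,\dots,N\}$ with $N\ge2$. We write $x_{1:T}$ for $x_1\dots x_T$ and set $M:=(N-1)T$.
The uniform distribution on $\X$ is $u$ and the point mass at $y$ is $\one_y$.
A distribution is \emph{positive} if it gives positive probability to every letter.
We put $\norm{p-q}:=\sum_x|p(x)-q(x)|$.

\paragraph{Model and Code Length.}
Logarithms are natural and $D(p\parallel q)$ is the KL divergence.
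A \emph{model} $\mdl$ maps each $x_{1:t-1}$ to a distribution $p_t$. Its code length is $\ell_\mdl(x_{1:T}):=\sum_{t\le T}\log(1/p_t(x_t))$.
We omit the argument when the sequence is clear. Note that $e^{-\ell_\mdl}$ sums to one over $\X^T$.

\section{The Models}\label{sec:models}

\paragraph{Probability Smoothing.}
We consider the same models as the main theorem of \cite{m17}.

\begin{dfn}
Let $0<\alpha<1$, $0\le\eps\le1-\frac1N$ and $\rho:=\frac\eps{N-1}$, and let $p$ be a distribution with $p(x)\ge\rho$ for all $x$.
The model $\ps$ with parameters $(\alpha,\eps,p)$ predicts $p_1:=p$ and
\[
 p_{t+1}(x):=\alpha p_t(x)+(1-\alpha)\cdot\begin{cases}1-\eps,&\text{if }x=x_t,\\ \rho,&\text{if }x\ne x_t.\end{cases}
\]
\end{dfn}

Three derived parameters will be convenient,
\[
 \gamma:=\log\frac1\alpha,\qquad
 \theta:=1-\frac{1-\alpha}\gamma,\qquad
 \sigma:=\frac{\eps}{(N-1)(1-\eps)}.
\]
We have $0<\theta<\min\{1,\gamma/2\}$. The parameter $\sigma$ ranges over $[0,1]$ and determines $\eps$ through $\frac1{1-\eps}=1+(N-1)\sigma$.
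The share factor can be separated from the smoothing. By induction,
\begin{equation}\label{eq:state}
 p_t(x)=\rho+(1-N\rho)z_t(x)=(1-\eps)\bigl(\sigma+(1-\sigma)z_t(x)\bigr),
 \qquad z_{t+1}:=\alpha z_t+(1-\alpha)\one_{x_t},
\end{equation}
for a suitable distribution $z_1$. We call $z_t$ the \emph{state}.
For $z\in[0,1]$ we write $\bar z:=\theta+(1-\theta)z$.

\paragraph{Piecewise Stationary Sources.}
Segments may have length one, so we describe a PWS by listing its predictions.

\begin{dfn}
A model $\pws$ is given by distributions $q_1,\dots,q_T$ and predicts $q_t$ in step $t$.
Its \emph{variation} is $V_\pws:=\sum_{t<T}\norm{q_{t+1}-q_t}$ and its \emph{complexity} is $\Cx_\pws:=1+V_\pws$.
\end{dfn}

We always assume $\ell_\pws(x_{1:T})<\infty$, since otherwise there is nothing to prove.

\begin{dfn}
Given $N$, $T$, $V$ and $K\ge1$, the \emph{additive term} of a model is
\[
 R_K(\mdl):=\sup\{\ell_\mdl(x_{1:T})-K\ell_\pws(x_{1:T})\mid x_{1:T}\in\X^T,\ V_\pws\le V\}.
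\]
Its infimum over all models is $R_K^*$, and its infimum over all PS models is $R_K^\ps$.
\end{dfn}

\section{Analysis}\label{sec:analysis}

\paragraph{Outline.}
Like \cite{m17}, we use a progress invariant: the excess code length of a step is charged to the decrease of a potential, and the potential may grow whenever the PWS moves.
We make two changes.
The potential $D(q\parallel p)$ of \cite{m17} has slope about $\log\frac N\eps$ in $q$; we replace it by a potential of bounded slope.
Moreover, we charge the code length of the unnormalized weight $\bar z_t(x_t)$, which is the average value of the state during its update.
The resulting inequality has no term that grows with $T$. The factor $K$ then enters by comparing $p_t$ to $\bar z_t^K$.

\paragraph{Progress Invariant.}
We begin with the properties that we need from a potential.

\begin{dfn}\label{dfn:pot}
Let $f$ be a concave function on $(0,\infty)$.
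An \emph{$(f,\kappa)$-potential} is a function $\Phi(z,q)$ of two positive distributions, continuously differentiable in $z$, such that
\begin{enumerate}
\item[(a)] $0\le\Phi(z,q)\le\kappa$,
\item[(b)] $|\Phi(z,q)-\Phi(z,q')|\le\frac\kappa2\norm{q-q'}$, and
\item[(c)] for every letter $y$, the derivative of $\Phi(\cdot,q)$ at $z$ in direction $\one_y-z$ is at most $f(z(y)/q(y))$.
\end{enumerate}
\end{dfn}

Our first potential is $D(z\parallel q)$ with a clipped log ratio.
Divergences of this kind arise as infimal convolutions of the KL divergence with a norm, see \cite{birrell,dupuis}.
The point here is that clipping at level $1$ preserves (c).

\begin{lem}[General Potential]\label{lem:general}
For every $N$ there is a $(\min\{1,\log\},e)$-potential. In particular, there is a $(\log,e)$-potential.
\end{lem}
\begin{proof}
Let $\Phi(z,q):=\sum_x\varphi(z(x),q(x))$, where
\[
 \varphi(a,b):=\begin{cases}a\log\frac ab-a+b,&\text{if }a\le eb,\\ a-(e-1)b,&\text{if }a\ge eb.\end{cases}
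\]
This function is non-negative and continuously differentiable, with
\[
 \partial_a\varphi=\min\Bigl\{1,\log\frac ab\Bigr\}\ge1-\frac ba
 \qquad\text{and}\qquad
 \partial_b\varphi=1-\min\Bigl\{e,\frac ab\Bigr\}\in[1-e,1].
\]
The entries of $q-q'$ sum to zero, so we may subtract the midpoint of $[1-e,1]$ from all partial derivatives in $q$. This gives (b).
Item (a) follows from (b), $\Phi(z,z)=0$ and $\norm{z-q}\le2$.
The derivative in (c) equals
\[
 \min\Bigl\{1,\log\frac{z(y)}{q(y)}\Bigr\}-\sum_xz(x)\,\partial_a\varphi(z(x),q(x)),
\]
and the sum is at least $\sum_x(z(x)-q(x))=0$.
\end{proof}

Two letters allow a smaller constant. We prove this in Appendix~\ref{app:binary}.

\begin{lem}[Binary Potential]\label{lem:binary}
For $N=2$ there is a $(\log,\pi^2/6)$-potential.
\end{lem}

\begin{lem}[Progress Invariant]\label{lem:progress}
If an $(f,\kappa)$-potential exists, then for every initial state, every sequence and every PWS,
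\begin{equation}\label{eq:progress}
 -\sum_{t\le T}f\Bigl(\frac{\bar z_t(x_t)}{q_t(x_t)}\Bigr)\le\frac{\kappa}{2\gamma}\,(V_\pws+2).
\end{equation}
\end{lem}
\begin{proof}
Since $\bar z_t(x_t)\ge\theta>0$ and $q_t(x_t)>0$, both sides are continuous in $z_1,q_1,\dots,q_T$.
So we may assume that these distributions are positive.

\block{A Single Step.}
Let $y=x_t$ and $w_s:=e^{-s}z_t+(1-e^{-s})\one_y$ for $0\le s\le\gamma$.
This path leads from $z_t$ to $z_{t+1}$ and has velocity $\one_y-w_s$.
The average of $w_s(y)$ along the path is $1-(1-z_t(y))\frac{1-\alpha}\gamma=\bar z_t(y)$.
By (c) and Jensen's inequality,
\begin{equation}\label{eq:step}
 \Phi(z_{t+1},q_t)-\Phi(z_t,q_t)\le\int_0^\gamma f\Bigl(\frac{w_s(y)}{q_t(y)}\Bigr)\,ds\le\gamma f\Bigl(\frac{\bar z_t(y)}{q_t(y)}\Bigr).
\end{equation}

\block{Summing.}
By \eqref{eq:step}, $\gamma$ times the left side of \eqref{eq:progress} is at most
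\[
 \Phi(z_1,q_1)-\Phi(z_{T+1},q_T)+\sum_{1<t\le T}\bigl(\Phi(z_t,q_t)-\Phi(z_t,q_{t-1})\bigr).
\]
By (a) and (b) this is at most $\kappa+\frac\kappa2V_\pws$.
\end{proof}

\paragraph{Putting it all Together.}
It remains to pass from the weights $\bar z_t$ to the predictions of PS.

\begin{thm}[Main Result]\label{thm:main}
Let $\ps$ have parameters $(\alpha,\eps,p)$ and let $\pws$ be any PWS. For every $K\ge1$ such that $\sigma\ge\theta^K$,
\begin{equation}\label{eq:main}
 \ell_\ps(x_{1:T})\le K\cdot\ell_\pws(x_{1:T})+T\log\frac1{1-\eps}+\frac{K\kappa_N}{2\log\frac1\alpha}\,(\Cx_\pws+1).
\end{equation}
Without any condition on $\sigma$, if $p$ is positive, then
\begin{equation}\label{eq:main2}
 \ell_\ps\le\ell_\pws+\Bigl[\log\frac1{1-\eps}+(N-1)\log\frac1\alpha\Bigr]T+\frac{\kappa_N}{2\log\frac1\alpha}\,(\Cx_\pws+1)+ND(u\parallel p).
\end{equation}
\end{thm}
\begin{proof}
Lemmas~\ref{lem:general}--\ref{lem:progress} give
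\begin{equation}\label{eq:core}
 \sum_{t\le T}\log\frac1{\bar z_t(x_t)}\le\ell_\pws+\frac{\kappa_N}{2\gamma}(\Cx_\pws+1).
\end{equation}

\block{First Bound.}
For $z\in[0,1]$ convexity yields
\[
 \bar z^K=\bigl((1-z)\theta+z\bigr)^K\le(1-z)\theta^K+z\le\sigma+(1-\sigma)z.
\]
By \eqref{eq:state} we get $\log\frac1{p_t(x_t)}\le\log\frac1{1-\eps}+K\log\frac1{\bar z_t(x_t)}$. Summing and using \eqref{eq:core} proves \eqref{eq:main}.

\block{Second Bound.}
We have $p_{t+1}(x_t)\ge(1-\eps)z_{t+1}(x_t)\ge(1-\eps)\bar z_t(x_t)$, because $w_s(x_t)$ increases along the path in the proof of Lemma~\ref{lem:progress}. Hence
\[
 \log\frac1{p_t(x_t)}\le\log\frac1{1-\eps}+\log\frac1{\bar z_t(x_t)}+\log\frac{p_{t+1}(x_t)}{p_t(x_t)}.
\]
We treat the last term as in \cite{m17,softbayes}. Since $p_{t+1}(x)\ge\alpha p_t(x)$ for all $x$, it is at most
\[
 (N-1)\gamma+\sum_x\log\frac{p_{t+1}(x)}{p_t(x)}=(N-1)\gamma+N\bigl[D(u\parallel p_t)-D(u\parallel p_{t+1})\bigr].
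\]
The bracket telescopes, and \eqref{eq:core} gives \eqref{eq:main2}.
\end{proof}

\begin{cor}\label{cor:tuned}
Let $V\ge0$ and $K\ge1$. The PS model with $\gamma=2\bigl(\frac{\kappa_N(V+2)}{4M}\bigr)^{1/(K+1)}$, $\sigma=\theta^K$ and $p=u$ satisfies
\[
 R_K(\ps)\le(K+1)\Bigl[(N-1)T\Bigl(\frac{\kappa_N(V+2)}4\Bigr)^{K}\Bigr]^{1/(K+1)}.
\]
For $K=1$ the right side is $\sqrt{\kappa_N(N-1)T(V+2)}$.
\end{cor}
\begin{proof}
We have $T\log\frac1{1-\eps}\le M\sigma\le M(\gamma/2)^K$. Now apply \eqref{eq:main} together with
\begin{equation}\label{eq:opt}
 As^K+KB/s=(K+1)(AB^K)^{1/(K+1)}\qquad\text{for }s=(B/A)^{1/(K+1)},
\end{equation}
where $A=M$, $B=\kappa_N(V+2)/4$ and $s=\gamma/2$.
\end{proof}

\paragraph{Discussion.}
The bound \eqref{eq:main2} improves \eqref{eq:old} term by term whenever $\log\frac N\eps\ge\kappa_N$, in particular for all $\eps\le\frac16$. It also stays finite for $\eps=0$.
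The bound \eqref{eq:main} shows what the share factor is good for.
At $\sigma=\theta$ every letter keeps about half the weight of a fresh observation, much as in the KT estimator, and the cost per step is at most $(N-1)\gamma/2$.
A smaller share $\sigma=\theta^K$ lowers the cost per step to $(N-1)(\gamma/2)^K$ in exchange for the factor $K$.
For example, with $N$ and $V$ fixed, the factor $2$ brings the additive term from $T^{1/2}$ down to $T^{1/3}$.

\paragraph{Extensions.}
Corollary~\ref{cor:tuned} uses $V$ and $T$.
The choice $\gamma=\sqrt{\kappa_N/M}$, $\sigma=\theta$ does not use $V$ and has redundancy at most $\frac12(\Cx_\pws+2)\sqrt{\kappa_NM}$.
The corresponding bound in \cite{m17} has leading term $(\Cx_\pws+1)\sqrt{NT\log(NT)}$.
Alternatively, as $V_\pws+2\le2T$, we can take the uniform Bayesian mixture of the $m=\lceil\log_2(2T)\rceil$ models tuned to $V+2=2,4,\dots,2^m$.
It satisfies the corollary for all $V$ at once, up to a factor $2^{K/(K+1)}$ and an additive $\log m$.

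If $T$ is unknown, we may update the state with rates $\gamma_1\ge\gamma_2\ge\dots$ and predict by \eqref{eq:state} with $\sigma_t=\theta_t^K$.
We divide \eqref{eq:step} by $\gamma_t$ and sum. By (a), each change of rate adds at most $\kappa_N(1/\gamma_t-1/\gamma_{t-1})$, so the additive term is at most
\[
 (N-1)\sum_{t\le T}(\gamma_t/2)^K+\frac{K\kappa_N}{2\gamma_T}(\Cx_\pws+1).
\]
For $K=1$ and $\gamma_t=\sqrt{\kappa_N/(2(N-1)t)}$ this is at most $(\Cx_\pws+2)\sqrt{\kappa_NM/2}$, for every $T$.

\section{Tightness}\label{sec:tight}

\paragraph{Order of the Additive Term.}
The natural scale of the problem is
\[
 \Lambda:=\bigl[(N-1)T\,(V/4)^K\bigr]^{1/(K+1)}.
\]
The next theorem shows that PS is within a universal constant of the best model.
For $K=1$ the order of the lower bound is known from \cite{udp}. Our proof also uses rare letters, but is a plain counting argument.

\begin{thm}\label{thm:order}
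For all $N\ge2$ and $K\ge1$, if $2\le V\le\Lambda\le2T$, then
\[
 \tfrac13(K+1)\Lambda\le R_K^*\le R_K^\ps\le2e(K+1)\Lambda.
\]
\end{thm}
\begin{proof}
The upper bound follows from Corollary~\ref{cor:tuned}, since $\kappa_N(V+2)\le2eV$.

For the lower bound let $k$ be an integer with $V/4\le k\le T$ and put $s:=V/(4k)$.
There are $\binom Tk(N-1)^k$ sequences in which exactly $k$ letters differ from $1$.
Every model assigns one of them a code length of at least the logarithm of this number.
On that sequence the PWS
\begin{equation}\label{eq:spike}
 q_t:=(1-s)\one_1+s\one_{x_t}
\end{equation}
has code length $k\log\frac1s$ and variation at most $4ks=V$. Therefore
\begin{equation}\label{eq:count}
 R_K^*\ge\log\binom Tk+k\log(N-1)-Kk\log\frac{4k}V\ge(K+1)\,k\log\frac\Lambda k,
\end{equation}
where we used $\binom Tk\ge(T/k)^k$.
The choice $k=\lfloor\Lambda/2\rfloor$ is admissible and lies in $[\Lambda/4,\Lambda/2]$.
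On this interval $k\log\frac\Lambda k\ge\frac{\log2}2\Lambda>\Lambda/3$, by concavity.
\end{proof}

For fixed $N$, $K$ and $V\ge2$ the hypothesis holds for all large $T$. So the additive term of every model grows at least like $T^{1/(K+1)}$.

\paragraph{Leading Constants.}
For the rest of this section and in Appendix~\ref{app:upper} we work in the following regime.

\begin{asm}\label{asm}
$N$ and $K$ are fixed, $T\to\infty$, and $V=V(T)$ satisfies $V\to\infty$ and $V=o(T)$.
\end{asm}

With $h:=(V/(4M))^{1/(K+1)}$ we then have
\[
 h\to0,\qquad\Lambda=Mh^K=\frac V{4h},\qquad V+\frac1h=o(\Lambda),\qquad\Lambda=o(T).
\]

\begin{thm}\label{thm:exact}
Under Assumption~\ref{asm}, for $K=1$,
\begin{equation}\label{eq:exact1}
 R_1^\ps\sim\sqrt{\kappa_N(N-1)TV},
\end{equation}
and for $K>1$,
\begin{align}
 R_K^\ps&\sim\Bigl[e\Bigl(\frac{2(N-1)}{eN}\Bigr)^K\Bigr]^{1/(K+1)}(K+1)\Lambda,\label{eq:exact2}\\
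 R_K^*&\sim e^{-K/(K+1)}(K+1)\Lambda.\label{eq:exact3}
\end{align}
\end{thm}

For instance, on binary data with $K>1$, PS loses exactly a factor $e^{1/(K+1)}$ against the best model.
The upper bound in \eqref{eq:exact1} is Corollary~\ref{cor:tuned}. The other two upper bounds are proved in Appendix~\ref{app:upper}.
Here we prove the lower bounds, for which we first locate the parameters of a good PS model.

\begin{lem}\label{lem:param}
Under Assumption~\ref{asm}, PS models with $R_K(\ps)=O(\Lambda)$ satisfy $\eps=O(h^K)$, $\gamma=\Omega(h)$ and $\gamma\to0$.
\end{lem}
\begin{proof}
On a constant sequence PS pays at least $\eps T$ and a point mass pays nothing. Hence $\eps=O(h^K)$.

Next, build a sequence from $m=\lfloor V/2\rfloor$ runs, each of length at least $P=\lfloor T/m\rfloor$.
Each run repeats a letter to which PS gives probability at most $\frac12$ when the run starts.
A PWS of point masses pays nothing.
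Since $1-p_{t+1}(x)\ge\alpha(1-p_t(x))$, PS pays at least $\frac12\sum_{i<P}\alpha^i\ge\frac1{2e}\min\{P,1/\gamma\}$ per run.
Thus $\min\{T,V/\gamma\}=O(\Lambda)$, and $\Lambda=o(T)$ gives $\gamma=\Omega(h)$.

Finally, suppose that $\gamma\ge c>0$ for infinitely many $T$.
Let every $P$-th letter be $2$ and all others be $1$.
A fixed distribution pays at most $1+\log P$ per period, and PS pays at least $-\log(\eps+e^{-c(P-1)})$.
For a large constant $P$ and $\eps\to0$ this gives $R_K(\ps)=\Omega(T)$, a contradiction.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:exact}]
We treat arbitrary models first, then PS with $K>1$, and then PS with $K=1$.

\block{Arbitrary Models.}
Take $k=\lfloor e^{-K/(K+1)}\Lambda\rfloor$. Then $k\to\infty$ and $k=o(T)$, so $\log\binom Tk=k\log\frac{eT}k-o(k)$.
The first inequality in \eqref{eq:count} gives $R_K^*\ge k(1+(K+1)\log\frac\Lambda k-o(1))=(K+1-o(1))k$, as required for \eqref{eq:exact3}.

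For the other two bounds it suffices to consider PS models with $R_K(\ps)=O(\Lambda)$, so Lemma~\ref{lem:param} applies.

\block{PS with $K>1$.}
Let $\nu:=\frac{N-1}{2N}$ and $c:=[e(4\nu/e)^K]^{1/(K+1)}$. Put $k:=\lfloor\frac{c\Lambda}{N-1}\rfloor$, $n:=(N-1)k$ and $P:=\lfloor\frac T{3k}\rfloor$.
Then $\gamma P=\Omega(h^{1-K})$, so $\alpha^P=o(h^K)$.
The input consists of $k$ copies of $1^P\,2\,3\cdots N\,1^P$, padded with $1$s.
The PWS \eqref{eq:spike} with $s=\nu V/n$ has variation $2Nks=V$ and code length $n\log\frac n{\nu V}$.

PS gives each of the $n$ rare letters probability at most $\rho':=\rho+\alpha^P$.
On a letter $1$ it pays at least $1-p_t(1)=\eps+(1-N\rho)(1-z_t(1))$.
Over the $P$ steps that follow a group of rare letters, the terms $1-z_t(1)$ add up to at least $(1-\alpha^{N-1})\frac{1-\alpha^P}{1-\alpha}=N-1-o(1)$.
Also $\eps(T-n)=M\rho'-o(\Lambda)$. Minimizing over $\rho'$ in the second step, we get
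\[
 \ell_\ps\ge n\log\frac1{\rho'}+M\rho'+n-o(\Lambda)\ge n\log\frac{e^2M}n-o(\Lambda).
\]
Hence $R_K(\ps)\ge n\log\frac{e^2M(\nu V)^K}{n^{K+1}}-o(\Lambda)=(K+1)c\Lambda-o(\Lambda)$, as required for \eqref{eq:exact2}.

\block{PS with $K=1$: the Cost of Time.}
Consider $T'$ consecutive steps in which the input cycles through $1,\dots,N$ and the PWS predicts $u$.
In the $i$-th of them $z_t(x_t)\le\alpha^{i-1}+z^*$, where
\[
 z^*:=\frac{(1-\alpha)\alpha^{N-1}}{1-\alpha^N}=\frac1{\sum_{0\le j<N}e^{j\gamma}}\le\frac1{N(1+(N-1)\gamma/2)}.
\]
The redundancy of a step is $-\log(Np_t(x_t))\ge1-Np_t(x_t)=(1-N\rho)(1-Nz_t(x_t))$.
So, from any state, these steps have total redundancy at least
\begin{equation}\label{eq:cyclic}
 (1-o(1))\frac{(N-1)\gamma T'}2-\frac N{1-\alpha},
\end{equation}
and the last term is $O(1/h)=o(\Lambda)$. Taking $T'=T$ shows that $\gamma=O(h)$.

Fix a small $\delta>0$. Below we construct a prefix of length $o(T)$ and a PWS on it with variation at most $V-2$, such that the redundancy is at least $(\kappa_N-\xi-o(1))\frac V{2\gamma}$. Here $\xi=\xi(\delta)\to0$ as $\delta\to0$.
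After this prefix the PWS moves to $u$ and the input cycles.
By \eqref{eq:cyclic} and the AM-GM inequality,
\[
 R_1(\ps)\ge\frac{M\gamma}2+\frac{(\kappa_N-\xi)V}{2\gamma}-o(\Lambda)\ge\sqrt{(\kappa_N-\xi)MV}-o(\Lambda).
\]
Letting $\delta\to0$ then gives \eqref{eq:exact1}.
For the construction let $T$ be so large that $\gamma,\eps\le\delta^2$, and put $P:=\lceil\frac2\gamma\log\frac1\delta\rceil$, so that $\alpha^P\le\delta^2$.
For fixed $\delta$, both prefixes below have length $O(V/\gamma)=o(T)$.

\block{The Prefix for $N=2$.}
Take $\lfloor V/2\rfloor$ runs of length $P$ with alternating letters, and a PWS of point masses.
In every run but the first, after $i$ letters PS gives the next one probability at most $2\delta^2+1-e^{-i\gamma}$.
So the run costs at least
\[
 \frac1\gamma\int_0^{2\log(1/\delta)}\max\{0,-\log(2\delta^2+1-e^{-s})\}\,ds.
\]
As $\delta\to0$ the integral increases to $-\int_0^\infty\log(1-e^{-s})\,ds=\pi^2/6$.

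\block{The Prefix for $N\ge3$.}
Take $\lfloor\frac{V-2}{2\delta}\rfloor$ rounds, in which the pair $(y,y')$ alternates between $(2,3)$ and $(3,2)$.
During a round the PWS predicts $q=(1-\delta)\one_1+\delta\one_y$, so each new round adds variation $2\delta$.
Let $a:=\lceil\delta/\gamma\rceil$ and $b:=\lceil e\delta/\gamma\rceil$.
A round consists of $a$ copies of $y$, then $P$ independent letters drawn from $q$, and then $b-a$ copies of $y$.

Let $m_t:=\E z_t$. After the random letters, $m_t$ is within $\delta^2$ of $q$ in every coordinate.
So the round ends with $m_t(y)=e\delta+O(\delta^2)$ and $m_t(y')\le\delta^2$, and the next round starts with these values exchanged.
Consider any round but the first and number its deterministic letters $i=0,\dots,b-1$.
At letter $i$ we have $\E p_t(y)\le m_t(y)+\eps\le i\gamma+2\delta^2$.
By Jensen's inequality these letters have expected redundancy at least
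\[
 \frac1\gamma\int_0^{b\gamma}\log\frac\delta{s+2\delta^2}\,ds\ge-\frac{O(\delta^2\log\frac1\delta)}\gamma,
 \qquad\text{since }\int_0^{e\delta}\log\frac\delta s\,ds=0.
\]
A random letter has expected redundancy $\E D(q\parallel p_t)$.
As $q(y')=0$, we have $D(q\parallel p_t)\ge-\log(1-p_t(y'))\ge p_t(y')\ge(1-N\rho)z_t(y')$.
The random letters therefore contribute at least
\[
 (1-N\rho)\,\alpha^a\,\bigl(e\delta-O(\delta^2)\bigr)\frac{1-\alpha^P}{1-\alpha}\ge\frac{e\delta-O(\delta^2)}\gamma.
\]
Summing over the rounds gives expected redundancy at least $(e-O(\delta\log\frac1\delta)-o(1))\frac V{2\gamma}$.
Some outcome of the random letters attains this value.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We analyzed PS with a potential whose slope in the competitor is bounded.
The analysis gives the exact leading term of the best redundancy of PS for every alphabet size.
It also shows that, by lowering its share factor, PS follows the whole optimal tradeoff between a multiplicative factor and an additive term, up to a universal constant.

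Our exact constants require a fixed alphabet and growing variation, and the lower bounds specific to PS concern parameters that are constant in time.
It would be interesting to lift these restrictions.
Furthermore, \eqref{eq:exact2} does not tend to \eqref{eq:exact1} as $K\to1$, so there is a transition for factors $K=1+o(1)$ that we have not resolved.

\begin{thebibliography}{99}\small
\bibitem{baby} D.~Baby and Y.-X.~Wang. Optimal dynamic regret in exp-concave online learning. In \emph{Proc.\ COLT}, 2021.
\bibitem{birrell} J.~Birrell, P.~Dupuis, M.~A.~Katsoulakis, Y.~Pantazis and L.~Rey-Bellet. $(f,\Gamma)$-divergences: interpolating between $f$-divergences and integral probability metrics. arXiv:2011.05953, 2020.
\bibitem{dupuis} P.~Dupuis and Y.~Mao. Formulation and properties of a divergence used to compare probability measures without absolute continuity. arXiv:1911.07422, 2019.
\bibitem{hw} M.~Herbster and M.~K.~Warmuth. Tracking the best linear predictor. \emph{Journal of Machine Learning Research}, 1:281--309, 2001.
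\bibitem{m11} C.~Mattern. Combining non-stationary prediction, optimization and mixing for data compression. In \emph{Proc.\ CCP}, 2011. arXiv:1302.2856.
\bibitem{m15} C.~Mattern. On probability estimation by exponential smoothing. arXiv:1501.01202, 2015.
\bibitem{m17} C.~Mattern. Generalized probability smoothing. arXiv:1712.02151, 2017.
\bibitem{softbayes} L.~Orseau, T.~Lattimore and S.~Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. In \emph{Proc.\ ALT}, 2017. arXiv:1901.02230.
\bibitem{ptw} J.~Veness, M.~White, M.~Bowling and A.~Gy\"orgy. Partition tree weighting. In \emph{Proc.\ Data Compression Conference}, 2013.
\bibitem{willems} F.~M.~J.~Willems. Coding for a binary independent piecewise-identically-distributed source. \emph{IEEE Transactions on Information Theory}, 42:2210--2217, 1996.
\bibitem{udp} Y.-J.~Zhang, Y.-X.~Wang, P.~Zhao and K.~Jamieson. Universal dynamic portfolios. arXiv:2609.34643, 2026.
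\end{thebibliography}

\appendix

\section{The Binary Potential}\label{app:binary}

\begin{proof}[Proof of Lemma~\ref{lem:binary}]
We identify a positive distribution with the probability in $(0,1)$ that it gives to letter $1$.
Let $\Li(z):=\sum_{i\ge1}z^i/i^2$ and $\zeta:=\Li(1)=\pi^2/6$.
For $g=\partial_z\Phi$, Item (c) of Definition~\ref{dfn:pot} reads
\begin{equation}\label{eq:sandwich}
 L(z,q):=\frac1z\log\frac{1-q}{1-z}\ \le\ g(z,q)\ \le\ \frac1{1-z}\log\frac zq=:U(z,q).
\end{equation}
Both $L$ and $U$ decrease in $q$ and have the sign of $z-q$.
Further, $z(1-z)(U-L)=D(z\parallel q)\ge0$ and $L(1-z,1-q)=-U(z,q)$.
We will construct a function $g$, continuous in $z$ and non-increasing in $q$, that satisfies \eqref{eq:sandwich} and
\begin{equation}\label{eq:mass}
 \int_0^1g(z,q)\,dz=\zeta(1-2q).
\end{equation}
We then obtain $\Phi$ by integration.

\block{A Family of Candidates.}
For $0<q\le\frac12$ and $0\le\tau\le\frac12$ let
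\[
 g_{q,\tau}(z):=\min\bigl\{U(z,q),\max\{0,L(z,\tau)\}\bigr\}
 \qquad\text{and}\qquad I(q,\tau):=\int_0^1g_{q,\tau}(z)\,dz.
\]
These candidates are non-increasing in $q$ and $\tau$, and satisfy \eqref{eq:sandwich} if $\tau\le q$.
They lie between the integrable functions $\min\{0,U(z,\frac12)\}$ and $L(z,0)$.
So $I$ is continuous, and $I(q,0)\to\int_0^1L(z,0)\,dz=\zeta$ as $q\to0$.

\block{The Slope in $q$.}
We claim that
\begin{equation}\label{eq:slope}
 I(q',\tau)\ge I(q,\tau)-3(q'-q)\qquad\text{for }0<q<q'\le\tfrac12.
\end{equation}
For fixed $z$ and $\tau$, the function $q\mapsto g_{q,\tau}(z)$ is continuous and piecewise smooth, with derivative $0$ or $-\frac1{q(1-z)}$.
The second value requires $U(z,q)\le L(z,0)$. This is equivalent to $\log\frac1q\le H(z)/z$, where $H$ is the binary entropy.
At $z=1-e^{-3q}$, with $v:=\frac{3q}2\le\frac34$, we have
\[
 \frac{H(z)}z+\log(3q)=\log\frac v{\sinh v}+v\coth v=:\psi(v).
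\]
Since $\psi'(v)=\frac1v-\frac v{\sinh^2v}>0$ and $\psi(\frac34)<1.09<\log3$, we get $H(z)/z<\log\frac1q$ at this point.
As $H(z)/z$ is decreasing, the derivative vanishes for all $z\ge1-e^{-3q}$.
Now \eqref{eq:slope} follows from Tonelli's theorem and $\int_0^{1-e^{-3q}}\frac{dz}{q(1-z)}=3$.

\block{Choosing $\tau$.}
By \eqref{eq:slope} and $3<2\zeta$ we have $I(q,0)\ge\zeta(1-2q)$. On the other hand,
\[
 I(q,q)=\int_0^qU(z,q)\,dz+\int_q^1L(z,q)\,dz=-\Li(q)+\Li(1-q).
\]
This function is convex on $[0,\frac12]$, because the second derivative of $\Li$ is increasing. It equals $\zeta$ at $0$ and vanishes at $\frac12$.
So $I(q,q)\le\zeta(1-2q)$.
Hence we can choose $\tau(q)\in[0,q]$ with $I(q,\tau(q))=\zeta(1-2q)$, and we take $\tau(\frac12)=\frac12$.
The function $\tau$ is increasing: if $q<q'$ and $\tau(q')\le\tau(q)$, then \eqref{eq:slope} gives
\[
 \zeta(1-2q')\ge I(q',\tau(q))\ge\zeta(1-2q)-3(q'-q),
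\]
which contradicts $3<2\zeta$.
Set $g(z,q):=g_{q,\tau(q)}(z)$ for $q\le\frac12$ and $g(z,q):=-g(1-z,1-q)$ for $q\ge\frac12$.
The two definitions agree at $q=\frac12$, where $g=U$ for $z\le\frac12$ and $g=L$ for $z\ge\frac12$.
So $g$ has all the required properties.

\block{The Potential.}
Let $\Phi(z,q):=\zeta q+\int_0^zg(s,q)\,ds$. Item (c) is \eqref{eq:sandwich}.
For $q<q'$, monotonicity and \eqref{eq:mass} give
\[
 0\le\int_0^z\bigl(g(s,q)-g(s,q')\bigr)\,ds\le2\zeta(q'-q).
\]
Thus $|\Phi(z,q')-\Phi(z,q)|\le\zeta(q'-q)$. This is (b), since the two distributions have distance $2(q'-q)$.
For (a), note that $g$ has the sign of $z-q$.
So $\Phi(\cdot,q)$ is at most the larger of its boundary values $\zeta q$ and $\zeta(1-q)$, and its minimum is $\Phi(q,q)$.
For $q\le\frac12$ this minimum is $\zeta q-\Li(q)\ge0$.
The case $q>\frac12$ follows, since \eqref{eq:mass} implies $\Phi(1-z,1-q)=\Phi(z,q)$.
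\end{proof}

\section{Exact Upper Bounds for Factors Above One}\label{app:upper}

\paragraph{Parameters.}
Let Assumption~\ref{asm} hold with $K>1$ and fix $J\in(1,K)$. At the end we let $J\to1$.
All estimates hold for large $T$, uniformly over sequences and over PWSs with $V_\pws\le V$.
We choose
\[
 \omega:=\Bigl(\log\frac1h\Bigr)^{1/3},\qquad\gamma:=\omega h,\qquad W:=\lceil\omega/h\rceil,\qquad z_1:=u.
\]
Then $V/\gamma=o(\Lambda)$, $Wh\to\infty$, $\alpha^W\to0$ and $\alpha^{2W}=h^{o(1)}$.

A letter is \emph{recent} in step $t$ if it occurs among the previous $2W$ letters.
Step $t$ is \emph{ordinary} if $x_t$ is recent, and \emph{novel} otherwise.
Two novel steps with the same letter are more than $2W$ apart.
Let $n$ be the number of novel steps and let $\ell^\circ$ be the code length of the PWS on the ordinary steps.

\paragraph{Some Technical Statements.}
We handle the two kinds of steps separately. Let $G(z):=z-\bar z^J$.

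\begin{lem}[Ordinary Steps]\label{lem:ordinary}
If $x$ is recent in step $t$, then $G(z_t(x))\ge0$. Moreover,
\begin{align}
 \sum_{t\text{ ordinary}}\log\frac1{\bar z_t(x_t)}&\le\ell^\circ+n+o(\Lambda),\label{eq:ord}\\
 \sum_{t\le T}\ \sum_{x\text{ recent in step }t}G(z_t(x))&\ge(1-o(1))\,n-N.\label{eq:gain}
\end{align}
\end{lem}
\begin{proof}
A recent letter has $z_t(x)\ge z_0:=(1-\alpha)\alpha^{2W}=h^{1+o(1)}$.
For $z\in[z_0,1-\alpha]$ we have $\bar z^J\le(2\gamma)^J=o(z_0)$, so
\begin{equation}\label{eq:G}
 G(z)=(1-o(1))z.
\end{equation}
Since $G$ is concave and $G(1)=0$, it is non-negative on $[z_0,1]$.

For \eqref{eq:ord} apply Lemma~\ref{lem:progress} with $f=\min\{1,\log\}$. Use $f\le\log$ in ordinary steps and $f\le1$ in novel steps.

For \eqref{eq:gain} consider a novel step $t\le T-W$ with letter $y$. All but at most $N$ novel steps are of this kind.
We have $z_t(y)\le\max\{1/N,\alpha^{2W}\}\le\frac12$. For $1\le i\le W$ the letter $y$ is recent in step $t+i$, and
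\[
 (1-\alpha)\alpha^{i-1}\le z_{t+i}(y)\le1-\alpha^i/2.
\]
At the left endpoint \eqref{eq:G} applies. At the right endpoint concavity gives $G\ge\alpha^iG(\frac12)\ge(1-\alpha)\alpha^{i-1}$, since $G(\frac12)\to\frac12-2^{-J}>0$.
By concavity again, $G(z_{t+i}(y))\ge(1-o(1))(1-\alpha)\alpha^{i-1}$.
These bounds sum to $1-o(1)$ over $i$, and distinct novel steps use distinct pairs $(t+i,y)$.
\end{proof}

\begin{lem}[Novel Steps]\label{lem:novel}
Let $s\to0$ with $s=\Omega(h)$. Every set $\A$ of novel steps satisfies
\[
 |\A|\log\frac es\le\sum_{t\in\A}\log\frac1{q_t(x_t)}+\frac{j}{2(j+1)}\cdot\frac Vs+o(\Lambda+\ell^\circ)
\]
with $j=N-1$. If the steps of $\A$ are more than $2W$ apart, this also holds with $j=1$.
\end{lem}
\begin{proof}
Let $r_t:=\min\{q_t(x_t),1/N\}$.
We have $\log\frac es\le\log\frac1q+\frac qs$ for all $q>0$, and $\log\frac es\le\frac1{Ns}$ for small $s$.
Hence $\log\frac es\le\log\frac1{q_t(x_t)}+\frac{r_t}s$.
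As $1/s=o(\Lambda)$ and $sW\to\infty$, it suffices to prove
\begin{equation}\label{eq:heights}
 \sum_{t\in\A}r_t\le\frac j{2(j+1)}V+2+\frac{2N\ell^\circ}W.
\end{equation}

\block{Anchors.}
Cut the steps into blocks of length $W$ and a shorter remainder.
A block contains at most $N$ novel steps, hence at least $W/2$ ordinary ones.
Its \emph{anchor} is an ordinary step $a$ that minimizes $d_a:=1-q_a(x_a)$.
Since $d_t\le\log\frac1{q_t(x_t)}$, the anchors satisfy $\sum_ad_a\le2\ell^\circ/W$.
At most $2N$ novel steps do not lie between two anchors. They contribute at most $2$ to \eqref{eq:heights}.

\block{Between Two Anchors.}
Let $a<b$ be consecutive anchors, so $b-a<2W$.
The steps of $\A$ between them carry distinct letters, all different from $x_a$, and there are at most $j$ of them.
Let $r$ be the sum of their $r_t$ and let $v:=\sum_{a\le t<b}\norm{q_{t+1}-q_t}$. We claim that
\begin{equation}\label{eq:anchors}
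 2(1+1/j)\,r\le v+N(d_a+d_b).
\end{equation}
Suppose that $x_a=x_b$ and $r>0$. For each of our steps $t$, the probability of the letter $x_t$ goes from at most $d_a$ to at least $r_t$ and back to at most $d_b$.
This letter contributes at least $2r_t-d_a-d_b$ to $v$.
Similarly, the letter $x_a$ contributes at least $2\max_tr_t-d_a-d_b\ge2r/j-d_a-d_b$. Adding up gives \eqref{eq:anchors}.
If $x_a\ne x_b$, then $v\ge\norm{q_a-q_b}\ge2(1-d_a-d_b)$, while the left side of \eqref{eq:anchors} is at most $2(j+1)/N\le2$.
So the claim holds in both cases. Summing it over consecutive anchors proves \eqref{eq:heights}.
\end{proof}

\paragraph{Code Length Analysis.}
We now combine the two lemmas.

\begin{proof}[Proof of the upper bound in \eqref{eq:exact2}]
Let $s$ be a constant multiple of $h$ and run PS with $\sigma:=e^J(s/e)^K$ and $p=u$.
By \eqref{eq:state} and Lemma~\ref{lem:ordinary}, the quantity $p_t(x_t)/(1-\eps)$ is at least $z_t(x_t)\ge\bar z_t(x_t)^J$ in ordinary steps. In novel steps it is at least $\sigma$.
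With \eqref{eq:ord} we obtain
\[
 \ell_\ps\le M\sigma+J(\ell^\circ+n)+n\log\frac1\sigma+o(\Lambda)=M\sigma+J\ell^\circ+Kn\log\frac es+o(\Lambda).
\]
Apply Lemma~\ref{lem:novel} to the set of all novel steps. The coefficient of $\ell^\circ$ becomes $J+o(1)\le K$, so
\[
 R_K(\ps)\le Me^{J-K}s^K+\frac Ks\cdot\frac{(N-1)V}{2N}+o(\Lambda).
\]
We choose $s$ as in \eqref{eq:opt}, which is a constant multiple of $h$. Letting $T\to\infty$ and then $J\to1$ gives the claim.
\end{proof}

To reach \eqref{eq:exact3} we have to remove two losses of PS.
It wastes one nat while it forgets a novel letter, and it does not anticipate that novel letters may come in groups.
The following model repairs both and still takes time $O(N)$ per step.

\begin{proof}[Proof of the upper bound in \eqref{eq:exact3}]
Let $s$ be a constant multiple of $h$ and put $\sigma:=e^{2(J-1)}(s/e)^K$.
The model $\mdl$ predicts $w_t/Z_t$, where $Z_t:=\sum_xw_t(x)$ and
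\[
 w_t(x):=\begin{cases}
 \bar z_t(x)^J,&\text{if $x$ is recent},\\
 h^J,&\text{if $x$ is not recent and one of the previous $2W$ steps was novel},\\
 \sigma,&\text{otherwise.}
 \end{cases}
\]

\block{The Normalizers.}
Since $z_t$ is a distribution,
\[
 \log Z_t\le Z_t-1\le\sum_{x\text{ not recent}}w_t(x)-\sum_{x\text{ recent}}G(z_t(x)).
\]
After step $1$ some letter is always recent. So the first sum totals at most $(M+1)\sigma+2NWh^Jn$ over all steps, and $Wh^J\to0$.
By \eqref{eq:gain},
\begin{equation}\label{eq:Z}
 \sum_{t\le T}\log Z_t\le M\sigma-(1-o(1))\,n+O(1).
\end{equation}

\block{The Code Length.}
Let $\A_1$ be the set of novel steps that fall under the third case in the definition of $w_t$, and let $\A_2$ be the set of the other novel steps.
The steps of $\A_1$ are more than $2W$ apart.
Define $s'$ by $h^J=e^{2(J-1)}(s'/e)^K$. Then $s'\to0$ and $s'/h\to\infty$, so $V/s'=o(\Lambda)$.
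By \eqref{eq:ord}, \eqref{eq:Z} and $J-1+o(1)\le2(J-1)$,
\begin{align*}
 \ell_\mdl&\le M\sigma+J\ell^\circ+2(J-1)n+|\A_1|\log\frac1\sigma+|\A_2|\log\frac1{h^J}+o(\Lambda)\\
 &=M\sigma+J\ell^\circ+K|\A_1|\log\frac es+K|\A_2|\log\frac e{s'}+o(\Lambda).
\end{align*}
Apply Lemma~\ref{lem:novel} to $\A_1$ with $s$ and $j=1$, and to $\A_2$ with $s'$ and $j=N-1$.
Again the coefficient of $\ell^\circ$ is $J+o(1)\le K$, and we get
\[
 R_K(\mdl)\le Me^{2(J-1)-K}s^K+\frac Ks\cdot\frac V4+o(\Lambda).
\]
We choose $s$ as in \eqref{eq:opt}. Letting $T\to\infty$ and then $J\to1$ completes the proof of Theorem~\ref{thm:exact}.
\end{proof}

\end{document}
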